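\documentclass[final]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{{\mathbb R}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Sharp relative error tolerances]{Sharp relative error tolerances for the $o(1/k^2)$ rate of Nesterov's accelerated forward-backward method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convex optimization, Nesterov method, relative errors, lower bounds}

\begin{abstract}
With a friction parameter $\alpha>3$, the accelerated forward-backward method minimizes a convex composite function at the rate $o(k^{-2})$. Attouch and Peypouquet, who proved this, asked what remains under {\it relative errors}. We let the error at step $k$ be a fraction $\sigma_k$ of the forward-backward displacement, and show that the rate persists for all solvable convex problems in Hilbert spaces if, and only if, $\sum\sigma_k^2<\infty$. For {\it well-posed} problems that are purely smooth or purely proximal, the threshold is different. The rate persists if $\limsup k\sigma_k^2<2(\alpha-3)$, and it fails on a coercive problem in finite dimension if $\liminf k\sigma_k^2>2(\alpha-3)$. For general well-posed composite problems, we locate this constant up to a factor $1-sL$, where $s<1/L$ is the step size.
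\end{abstract}

\maketitle

\section*{Introduction}

We are concerned with the minimization of $\Theta=\Psi+\Phi$ over a real Hilbert space $\mathcal H$. Here $\Psi:\mathcal H\to\R\cup\{+\infty\}$ is proper, convex and lower-semicontinuous, $\Phi:\mathcal H\to\R$ is convex with $L$-Lipschitz gradient, and $S=\argmin\Theta$ is nonempty. The parameters $\alpha>3$ and $0<s<1/L$ are fixed. These hypotheses are in force throughout the paper. Starting from $x_0=x_1\in\operatorname{dom}\Psi$, the {\it inexact accelerated forward-backward method} computes, for $k\ge1$,
\begin{equation}\label{E:algo}
\left\{
\begin{array}{rcl}
y_k&=&x_k+\frac{k-1}{k+\alpha-1}(x_k-x_{k-1})\\
\rule{0pt}{16pt}
x_{k+1}&=&\prox_{s\Psi}\big(y_k-s(\nabla\Phi(y_k)-g_k)\big).
\end{array}\right.
\end{equation}
When $g_k=0$, this is the variant of the methods of Nesterov \cite{Nes} and Beck and Teboulle \cite{BT} studied in \cite{CD,ACPR}. Attouch and Peypouquet \cite{AP} showed that
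\begin{equation}\label{E:AP}
\Theta(x_k)-\min\Theta=o(k^{-2}),\qquad\|x_{k+1}-x_k\|=o(k^{-1}),\qquad x_k\rightharpoonup x_\infty\in S.
\end{equation}
No universal divergent factor can be gained in the first estimate, even on the real line \cite{Yang} (see also \cite{SW}). There is more room in the hypotheses on the errors. According to \cite[Theorem 4]{AP}, the three conclusions in \eqref{E:AP} hold whenever
\begin{equation}\label{E:absolute}
\sum_{k\ge1}k\|g_k\|<\infty,
\end{equation}
a condition that also appears in \cite{SLB,ACPR}. The paper \cite{AP} ends by asking for similar results under relative error conditions. We consider
\begin{equation}\label{E:relative}
s\|g_k\|\le\sigma_k\|x_{k+1}-y_k\|\qquad\hbox{for all }k\ge1,
\end{equation}
where the {\it tolerances} $\sigma_k\ge0$ are prescribed. This is the counterpart of Rockafellar's relative criterion for the proximal point algorithm \cite{Roc}. When $\Psi=0$, it is essentially the relative gradient error of \cite{Pol} (see Remark \ref{R:Polyak}).

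For the unaccelerated proximal point algorithm, square-summable tolerances are known to suffice \cite{HH}. Accelerated schemes with constant relative tolerances are analyzed in \cite{MS,BGK,BTB,Sal}, but they either use the computed error in the update or measure inexactness in another way. In \eqref{E:algo}, the vector $g_k$ is unknown and is never corrected. For unknown relative gradient errors of a constant level $\sigma$, suitably tuned methods are studied in \cite{Gan,Kor,VTG,TPKO}. As reported in \cite{VG}, the complexity $\mathcal O(\varepsilon^{-1/2}+\sigma^2\varepsilon^{-1})$ is attained in \cite{TPKO} for smooth convex problems, so that acceleration lasts for about $\sigma^{-2}$ steps. The closest lower bound we know is that of Vasin and Gasnikov \cite{VG}. It has order $N^{-2+(2/\pi)\arcsin\sigma}$ after $N$ steps, for all linear-span methods, on a problem depending on $N$. It detects no loss when $\sigma=\mathcal O(1/\ln N)$.

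Our aim is to find out how large the tolerances in \eqref{E:relative} may be for algorithm \eqref{E:algo} itself. The first result covers arbitrary sequences $(\sigma_k)$, monotone or not.

\begin{Theorem}\label{T:Hilbert}
\begin{itemize}
\item[(a)] If $\sum\sigma_k^2<\infty$, then every sequence satisfying \eqref{E:algo} and \eqref{E:relative} has the properties \eqref{E:AP}.
\item[(b)] If $\sum\sigma_k^2=\infty$, there exist a problem on $\ell^2$, with $\Psi=0$, and a sequence satisfying \eqref{E:algo} and \eqref{E:relative}, such that $k^2(\Theta(x_k)-\min\Theta)$ and $k\|x_{k+1}-x_k\|$ are unbounded, and $\|x_k\|\to\infty$.
\item[(c)] If $\sigma_k\to0$, then every sequence satisfying \eqref{E:algo} and \eqref{E:relative} obeys
$$\Theta(x_k)-\min\Theta=\mathcal O\Big(k^{-2}\exp\Big(C\sum_{j<k}\sigma_j^2\Big)\Big)$$
with $C=4/(1-sL)$. If also $\sum\sigma_k^2=\infty$, the example in {\rm(b)} violates this estimate for a smaller $C>0$, which depends only on $\alpha$ and $sL$.
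\end{itemize}
\end{Theorem}

The example uses infinitely many directions, and this cannot be avoided if the solution set is to be bounded. Let us call the problem {\it well-posed} if $\dist(x,S)\to0$ whenever $\Theta(x)\to\min\Theta$. Every problem in $\R^d$ with bounded $S$ is well-posed. In this class, the critical tolerances have order $k^{-1/2}$, and the constant in front matters.

\begin{Theorem}\label{T:wellposed}
Let $1<p\le2$.
\begin{itemize}
\item[(a)] Suppose that the problem is well-posed. Set $\eta=1$ if $\Psi=0$ or $\Phi=0$, and $\eta=1-sL$ otherwise. If
$$\limsup_{k\to\infty}k\sigma_k^2<\eta\,(2\alpha-3p),$$
then every sequence satisfying \eqref{E:algo} and \eqref{E:relative} obeys
$$\Theta(x_k)-\min\Theta=o(k^{-p})\qquad\hbox{and}\qquad\|x_{k+1}-x_k\|=o(k^{-p/2}).$$
\item[(b)] If
$$\liminf_{k\to\infty}k\sigma_k^2>2\alpha-3p,$$
there exist an integer $d$, a coercive problem on $\R^d$ with $\Psi=0$, and a sequence satisfying \eqref{E:algo} and \eqref{E:relative}, such that
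$$\liminf_{k\to\infty}k^p\big(\Theta(x_k)-\min\Theta\big)>0\qquad\hbox{and}\qquad\liminf_{k\to\infty}k^{p/2}\|x_{k+1}-x_k\|>0.$$
There is also such an example with $\Phi=0$.
\end{itemize}
\end{Theorem}

Take $\sigma_k=\sigma/\sqrt k$, and consider well-posed problems with $\Psi=0$ or $\Phi=0$. Theorem \ref{T:wellposed} says that the errors act as if the friction had been lowered from $\alpha$ to
$$\alpha'=\alpha-\sigma^2/2.$$
Indeed, the rate $o(k^{-2})$ holds if $\alpha'>3$ and can fail if $\alpha'<3$. For $3/2<\alpha'<3$, the worst-case exponent is exactly $2\alpha'/3$, which is the exponent found in \cite{AAD,ACR} for error-free dynamics with subcritical friction. The two theorems also show that $\sigma_k=(k\ln(k+1))^{-1/2}$ preserves the rate $o(k^{-2})$ on every well-posed problem, but does not even preserve $\mathcal O(k^{-2})$ in general.

The upper bounds come from the energies of \cite{AP,ACR}, in which we retain a dissipation term usually associated with Hessian-driven damping \cite{SDJS}. Most of the work lies in the two examples. The second one prescribes a trajectory and then recovers the function, as in \cite{THG,SW,Yang}. It draws on the extremal role of conical functions in \cite{AAD}, and on the rotating orbits in an almost conical potential of \cite{Ryu}.

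\section{Main results}

We write $q=sL\in(0,1)$ and
$$\beta_k=\frac{k-1}{k+\alpha-1},\qquad t_k=\frac{k+\alpha-1}{\alpha-1},\qquad\theta_k=s\big(\Theta(x_k)-\min\Theta\big),$$
$$v_k=x_k-x_{k-1},\qquad r_k=y_k-x_{k+1},\qquad e_k=sg_k.$$
Thus $v_{k+1}=\beta_kv_k-r_k$, and \eqref{E:relative} reads $\|e_k\|\le\sigma_k\|r_k\|$. We refer to \cite{BC} for convex analysis.

\subsection{Basic estimations}

Set $z_k=x_k+t_k(y_k-x_k)=x_{k-1}+t_{k-1}v_k$. Then $z_1=x_1$ and
\begin{equation}\label{E:z}
z_{k+1}=z_k-t_kr_k,\quad x_{k+1}=\Big(1-\frac1{t_k}\Big)x_k+\frac{z_{k+1}}{t_k},\quad y_k=\Big(1-\frac1{t_k}\Big)x_k+\frac{z_k}{t_k}.
\end{equation}
Since $1-1/t_l\le l/(l+1)$, the product of these factors over $m\le l<k$ is at most $m/k$. This gives:

\begin{fact}\label{F:average}
Both $x_k$ and $y_k$ are convex combinations of $z_1,\dots,z_k$. If $k\ge2m$, the total weight of $z_m,\dots,z_k$ is at least $1/2$.
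\end{fact}

The second line of \eqref{E:algo} means that $r_k+e_k-s\nabla\Phi(y_k)\in s\,\partial\Psi(x_{k+1})$. By convexity and the descent lemma, $\Phi(x_{k+1})\le\Phi(x)+\langle\nabla\Phi(y_k),x_{k+1}-x\rangle+\frac L2\|r_k\|^2$. Therefore,
\begin{equation}\label{E:descent}
s\Theta(x_{k+1})\le s\Theta(x)+\langle r_k+e_k,x_{k+1}-x\rangle+\frac q2\|r_k\|^2\qquad\hbox{for all }x\in\mathcal H.
\end{equation}
Take $x^*\in S$ and $x=(1-1/t_k)x_k+x^*/t_k$, so that $x_{k+1}-x=(z_{k+1}-x^*)/t_k$. Multiply by $t_k^2$, and use the convexity of $\Theta$, the inequality $t_k(t_k-1)\le t_{k-1}^2$, and the identity
$$2t_k\langle r_k,z_{k+1}-x^*\rangle=\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2-t_k^2\|r_k\|^2.$$
We arrive at the following, for arbitrary errors:

\begin{fact}\label{F:energy}
The energy $\mathcal E_k=t_{k-1}^2\theta_k+\frac12\|z_k-x^*\|^2$ satisfies
$$\mathcal E_{k+1}+\frac{1-q}2\,t_k^2\|r_k\|^2\le\mathcal E_k+t_k\langle e_k,z_{k+1}-x^*\rangle.$$
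\end{fact}

Under \eqref{E:relative}, Young's inequality bounds the last term by $\frac{1-q}4t_k^2\|r_k\|^2+\frac{2\sigma_k^2}{1-q}\mathcal E_{k+1}$. Hence
\begin{equation}\label{E:Gronwall}
\Big(1-\frac{2\sigma_k^2}{1-q}\Big)\mathcal E_{k+1}+\frac{1-q}4\,t_k^2\|r_k\|^2\le\mathcal E_k.
\end{equation}
If $\sigma_k\to0$, it follows that $\mathcal E_{k+1}\le\exp\big(\frac{4\sigma_k^2}{1-q}\big)\mathcal E_k$ for large $k$. If $\sum\sigma_k^2<\infty$, then $(\mathcal E_k)$ is bounded, and summing \eqref{E:Gronwall} gives $\sum t_k^2\|r_k\|^2<\infty$. The Cauchy--Schwarz inequality then yields $\sum t_k\|e_k\|<\infty$. To summarize:

\begin{fact}\label{F:sufficient}
If $\sigma_k\to0$, then $k^2\theta_k=\mathcal O\big(\exp\big(\frac4{1-q}\sum_{j<k}\sigma_j^2\big)\big)$. If $\sum\sigma_k^2<\infty$, then \eqref{E:absolute} holds.
\end{fact}

\subsection{Square-summability is necessary}

An error is allowed at step $j$ only in proportion to $\|r_j\|$. The next lemma stores past errors in one coordinate, and releases them as a large gradient at any prescribed later step. Let $\mathcal F$ be the set of convex functions $\varphi:\R\to\R$ with $q$-Lipschitz derivative and $\varphi(0)=\varphi'(0)=0$. Consider the scalar iteration
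\begin{equation}\label{E:scalar}
x_0=x_1=0,\qquad y_k=x_k+\beta_kv_k,\qquad x_{k+1}=y_k-\varphi'(y_k)+e_k.
\end{equation}

\begin{lemma}\label{L:relay}
There is $\kappa>0$, depending only on $\alpha$ and $q$, with the following property. Given $j\ge2$ and $\varepsilon_1,\dots,\varepsilon_{j-1}\ge0$, there exist $\varphi\in\mathcal F$ and $e_k\in\{0,\varepsilon_k\}$, for $k<j$, such that \eqref{E:scalar} gives
$$t_j|\varphi'(y_j)|\ge\kappa\sum_{k<j}t_k\varepsilon_k.$$
\end{lemma}

\begin{proof}
We may assume that the sum is positive. Let $N\ge8$ be a large number, to be chosen in terms of $\alpha$ and $q$. One of the ranges $k\ge j/N$ and $k<j/N$ carries at least half of the sum. Put $e_k=\varepsilon_k$ on that range and $e_k=0$ elsewhere. Since $\mathcal F$ is invariant under $\varphi\mapsto a^2\varphi(\cdot/a)$, we may normalize so that $\sum t_ke_k=1$. It suffices to bound $t_j|\varphi'(y_j)|$ from below.

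\smallskip\noindent{\it Case 1: the errors occur at steps $k\ge j/N$.} Run \eqref{E:scalar} with $\varphi=0$. The velocities are nonnegative, so $x_j\ge0$ and $y_k\le x_{k+1}\le x_j$ for $k<j$. Hence, the function $\varphi(y)=\frac q2(y-x_j)_+^2$ belongs to $\mathcal F$ and produces the same $x_1,\dots,x_j$. Bernoulli's inequality gives $\beta_l\ge(1-1/l)^\alpha$, and so
$$\varphi'(y_j)=q\beta_jv_j=q\sum_{k<j}e_k\prod_{l=k+1}^j\beta_l\ge qN^{-\alpha}\sum_{k<j}e_k\ge\frac{qN^{-\alpha}}{t_j}.$$

\noindent{\it Case 2: the errors occur at steps $k<j/N$.} In particular, $j>N$. Put $m=\lceil j/N\rceil$ and $n=2m\le4j/N$. We use $\varphi'(y)=\min\{c,qy\}$, and tune $c\ge0$ so that the iterate falls back to the origin at step $j$. The constants in $\mathcal O(\cdot)$ below depend only on $\alpha$ and $q$.

Fact \ref{F:energy}, with $x^*=0$, gives $\frac12z_k^2\le\max_{i\le j}|z_i|$ for $k\le j$. Therefore $|z_k|\le2$ and $|x_k|\le2$ for $k\le j$, and $v_n=(z_n-x_{n-1})/t_{n-1}=\mathcal O(1/n)$. By \eqref{E:z}, we also have $z_k\ge\sum_{i<k}t_ie_i-ck^2$. Fact \ref{F:average} then implies
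\begin{equation}\label{E:height}
y_k\ge\tfrac12-ck^2\qquad\hbox{for }n\le k\le j.
\end{equation}
Let $\mathcal C$ be the set of $c\ge0$ such that $y_k\ge c/q$ for all $n\le k<j$. It contains $0$, and it is closed because the iterates depend continuously on $c$. For $c\in\mathcal C$,
\begin{equation}\label{E:fall}
x_{k+1}=y_k-c\quad\hbox{and}\quad v_{k+1}=\beta_kv_k-c\qquad(n\le k<j).
\end{equation}
Thus $c\sum_{k=n}^{j-1}t_k=z_n-z_j\le4$, and $c=\mathcal O(j^{-2})$.

Choose $c=\max\mathcal C$. By maximality, $y_i=c/q$ for some $i\in[n,j)$, and we take the least such $i$. For large $N$, inequality \eqref{E:height} shows that $c\ge1/(4j^2)$, and that $y_n\ge\frac12-\mathcal O(N^{-2})>c/q$. Hence $i>n$ and $v_{i+1}=y_i-y_{i-1}<0$. If $i<j-1$, then \eqref{E:fall} would give $y_{i+1}-y_i=v_{i+2}<0$, contradicting $c\in\mathcal C$. So $i=j-1$, and $x_j=c/q-c=\mathcal O(j^{-2})$.

By \eqref{E:fall}, the numbers $w_k=v_k+c\,\frac{k+\alpha-1}{\alpha+1}$ satisfy $w_{k+1}=\beta_kw_k$ for $n\le k<j$. Since $\beta_k\le\frac{k-1}{k+1}$ and $w_n=\mathcal O(1/n)$, we get $|w_j|\le(n/j)^2|w_n|=\mathcal O(1/(Nj))$. Consequently,
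$$y_j=x_j+\beta_jw_j-c\,\frac{j-1}{\alpha+1}\le\mathcal O\Big(\frac1{Nj}\Big)-\frac1{8(\alpha+1)j}\le-\frac1{16(\alpha+1)j}$$
if $N$ is large enough. We conclude because $\varphi'(y_j)=qy_j$ and $t_j\ge j/(\alpha-1)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T:Hilbert}.} Part (a) follows from Fact \ref{F:sufficient} and \cite[Theorem 4]{AP}. The upper bound in (c) is also in Fact \ref{F:sufficient}.

Suppose that $\sum\sigma_k^2=\infty$. We may replace $\sigma_k$ by $\min\{\sigma_k,1\}$. The series still diverges, and in case (c) only finitely many terms change. Let $k_0$ be the first index with $\sigma_{k_0}>0$, and set $B_0=\{k_0\}$ and $K=4/\kappa$. Split the subsequent integers into consecutive blocks $B_n=[k_n,k_{n+1})$, $n\ge1$, such that
$$K^2\le s_n^2:=\sum_{k\in B_n}\sigma_k^2\le K^2+1.$$
We shall run countably many scalar iterations side by side, each with its own function in $\mathcal F$. For each $j\ge k_0$, one of them, called the {\it relay} $j$, receives no error at steps $k\ge j$. Let $a_j$ be the value of $|\varphi'(y_j)|$ for this relay, and put
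$$\varepsilon_j=\sigma_ja_j,\qquad I_n=\sum_{k\in B_n}t_k\varepsilon_k.$$
Relay $k_0$ has $\varphi'(y)=\min\{1,qy\}$ and no errors, and starts far enough to the right for $a_{k_0}$ to be $1$. Thus $I_0>0$. All other coordinates start at $0$. Once the relays in $B_n$ are defined, we apply Lemma \ref{L:relay} to create:
\begin{itemize}
\item for each $j\in B_{n+1}$, relay $j$, from the step $j$ and the numbers $\frac{\sigma_j}{2s_{n+1}}\varepsilon_k$, $k\in B_n$;
\item one {\it probe}, from the step $k_{n+1}$ and the numbers $\frac12\varepsilon_k$, $k\in B_n$.
\end{itemize}
These coordinates receive no errors outside $B_n$. Finally, we add one {\it free} coordinate, with $\varphi=0$, which receives the error $\frac12\varepsilon_k$ at each step $k\ge k_0$.

Let $s\Phi$ be the sum of all these functions, each acting on its own coordinate of $\ell^2$. Then $\Phi$ is finite and convex, has an $L$-Lipschitz gradient, and $\min\Phi=\Phi(0)=0$. The vectors $x_k$ have finite support and satisfy \eqref{E:algo} with $\Psi=0$. We have $e_k=0$ for $k<k_0$. For $k\ge k_0$, the coordinate of $r_k$ along relay $k$ has absolute value $a_k$, so
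$$\|e_k\|^2\le\big(\tfrac14+\tfrac14+\tfrac14\big)\varepsilon_k^2\le\sigma_k^2\|r_k\|^2.$$
This proves \eqref{E:relative}. Moreover, Lemma \ref{L:relay} gives
$$I_{n+1}=\sum_{j\in B_{n+1}}\sigma_jt_ja_j\ge\kappa I_n\sum_{j\in B_{n+1}}\frac{\sigma_j^2}{2s_{n+1}}\ge2I_n.$$
The free coordinate of $z_k$ equals $\frac12\sum_{k_0\le i<k}t_i\varepsilon_i$, which increases to $\infty$. By Fact \ref{F:average}, $\|x_k\|\to\infty$.

Now let $j=k_{n+1}$. The corresponding probe has $t_j|\varphi'(y_j)|\ge\kappa2^{n-1}I_0$. Since $\|r_j\|\le\|v_j\|+\|v_{j+1}\|$, the sequence $(k\|v_k\|)$ is unbounded. Still in this coordinate, we have $|\varphi'(x_{j+1})|\ge(1-q)|\varphi'(y_j)|$ and $\varphi\ge(\varphi')^2/(2q)$. Hence $j^2\theta_{j+1}$ is at least a positive constant times $4^n$. On the other hand, $\sum_{i\le j}\sigma_i^2\le n(K^2+1)+2$. As $4>e$, this proves (b), as well as the last claim in (c) with $C=1/(K^2+1)$.\hfill$\blacksquare$

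\subsection{From $\alpha$ to $\alpha-\sigma^2/2$}

We first sharpen \eqref{E:descent} in the two pure cases. If $\Phi=0$, its last term can be omitted. If $\Psi=0$, the function $s(\Phi-\min\Phi)$ has a $1$-Lipschitz gradient. By \cite[Theorem 18.15]{BC}, it is the Moreau envelope $\min_x\{f(x)+\frac12\|x-\cdot\|^2\}$ of a proper lower-semicontinuous convex function $f$, which has the same minimum and the same minimizers. Moreover, $r_k+e_k=s\nabla\Phi(y_k)$ is a subgradient of $f$ at
$$\tilde x_{k+1}=y_k-s\nabla\Phi(y_k)=x_{k+1}-e_k.$$
When $\Psi\ne0$, we simply put $f=s(\Theta-\min\Theta)$ and $\tilde x_k=x_k$. With $\eta$ as in Theorem \ref{T:wellposed} and $f_k=f(\tilde x_k)$, we have, in all cases:

\begin{fact}\label{F:descent}
The function $f$ vanishes on $S$, and $f\ge s(\Theta-\min\Theta)$. Furthermore, $\|\tilde x_{k+1}-x_{k+1}\|\le\|e_k\|$, $\theta_{k+1}\le f_{k+1}+\frac12\|e_k\|^2$, and
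$$f_{k+1}\le f(x)+\langle r_k+e_k,\tilde x_{k+1}-x\rangle+\frac{1-\eta}2\|r_k\|^2\qquad\hbox{for all }x\in\mathcal H.$$
\end{fact}

\noindent{\bf Proof of Theorem \ref{T:wellposed}(a).} Choose $\sigma>0$ and $a>p$ such that
$$\limsup k\sigma_k^2<\sigma^2<\eta(2\alpha-3a).$$
By the second inequality, there is $\varepsilon>0$ such that
\begin{equation}\label{E:form}
\Big(\alpha-\frac{3a}2\Big)u^2-\sigma uw+\frac\eta2w^2\ge2\varepsilon(u^2+w^2)\qquad\hbox{for all }u,w\in\R.
\end{equation}
In what follows, $k$ is large. Let $P_S$ be the projection onto $S$, and set
$$n_k=\tilde x_k-P_S\tilde x_k,\qquad H_k=f_k+\tfrac12\|v_k\|^2,\qquad Q_k=\langle n_k,v_k\rangle,$$
$$R_k=\frac{\|v_k\|^2}k+\|r_k\|^2+\|r_{k-1}\|^2.$$
Observe that $\|v_k\|\le\sqrt{kR_k}$, that $\|v_{k+1}\|\le\|v_k\|+\sqrt{R_k}$, and that
$$\|\tilde x_{k+1}-\tilde x_k-v_{k+1}\|\le\|e_k\|+\|e_{k-1}\|=o(\sqrt{R_k}).$$
Since $I-P_S$ is nonexpansive, we also have $\|n_{k+1}-n_k\|\le\|v_k\|+2\sqrt{R_k}$.

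Apply Fact \ref{F:descent} with $x=\tilde x_k$. Using $2\langle r_k,v_{k+1}\rangle=\beta_k^2\|v_k\|^2-\|v_{k+1}\|^2-\|r_k\|^2$ and $\beta_k^2=1-2\alpha/k+\mathcal O(k^{-2})$, we obtain
\begin{equation}\label{E:mechanical}
H_{k+1}-H_k\le-\frac\alpha k\|v_k\|^2+\frac\sigma{\sqrt k}\|v_k\|\,\|r_k\|-\frac\eta2\|r_k\|^2+o(R_k).
\end{equation}
By \eqref{E:form}, the sequence $H_k+\varepsilon\|r_{k-1}\|^2$ is eventually nonincreasing, so $(f_k)$ is bounded. Well-posedness provides $\delta>0$ such that $f(x)\le\delta$ implies $\dist(x,S)\le1$. Convexity of $f$ on the segment $[P_Sx,x]$ then gives $\dist(x,S)\le\max\{1,f(x)/\delta\}$ for every $x$. Thus $(n_k)$ is bounded.

Next, apply Fact \ref{F:descent} with $x=P_S\tilde x_{k+1}$. Since $Q_{k+1}=\beta_k\langle n_{k+1},v_k\rangle-\langle n_{k+1},r_k\rangle$, we get
$$Q_{k+1}\le\beta_kQ_k+\|n_{k+1}-n_k\|\,\|v_k\|-f_{k+1}+\sigma_k\|r_k\|\,\|n_{k+1}\|+\tfrac12\|r_k\|^2.$$
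Let $\Delta_k$ stand for any quantity of the form $o(R_k)+\mathcal O(k^{-3/2}\|n_k\|\sqrt{R_k})$. The preceding bounds yield
\begin{equation}\label{E:virial}
\frac{Q_{k+1}}{k+1}-\frac{Q_k}k\le\frac{\|v_k\|^2}k-\frac{f_{k+1}}{k+1}+\Delta_k.
\end{equation}
They also show that $V_k=H_k+\frac akQ_k+\varepsilon\|r_{k-1}\|^2$ satisfies
\begin{equation}\label{E:size}
\frac{V_{k+1}}{k+1}\le\frac{f_{k+1}}{k+1}+\frac{\|v_k\|^2}{2k}+\Delta_k.
\end{equation}
Multiply \eqref{E:virial} and \eqref{E:size} by $a$, add them to \eqref{E:mechanical}, and use \eqref{E:form} with $u=\|v_k\|/\sqrt k$ and $w=\|r_k\|$. By Young's inequality, there is a constant $C$ such that
$$\Big(1+\frac a{k+1}\Big)V_{k+1}\le V_k-\varepsilon R_k+\Delta_k\le V_k+\frac{C\|n_k\|^2}{k^3}.$$
Put $W_k=k^p\max\{V_k,0\}$ and $\gamma=(a-p)/2$. Since $p\le2$, for large $k$ we have
$$W_{k+1}\le\Big(1-\frac\gamma k\Big)W_k+\frac{C\|n_k\|^2}k,$$
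whence $\limsup W_k\le(C/\gamma)\limsup\|n_k\|^2$. As $\frac ak|Q_k|\le\frac14\|v_k\|^2+\frac{a^2}{k^2}\|n_k\|^2$, we deduce that
$$\limsup_{k\to\infty}k^p\Big(f_k+\tfrac14\|v_k\|^2+\varepsilon\|r_{k-1}\|^2\Big)\le\Big(\frac C\gamma+a^2\Big)\limsup_{k\to\infty}\|n_k\|^2.$$
The right-hand side is finite, so $f_k\to0$. By well-posedness, $n_k\to0$, and the right-hand side is in fact zero. The result follows from $\theta_k\le f_k+\frac12\sigma_{k-1}^2\|r_{k-1}\|^2$.\hfill$\blacksquare$

\subsection{Optimality of the constant in finite dimension}

Under the hypothesis of Theorem \ref{T:wellposed}(b), fix $\lambda\in(\frac12,1)$ and $\sigma>0$ such that
$$2\lambda(2\alpha-3p)<\sigma^2<\liminf k\sigma_k^2,$$
and put $b=(p-1)/2\in(0,\frac12]$. The iterates will rotate in several orthogonal planes. In each plane, the motion is described by a radius $\rho(t)$ and a centripetal force $c(t)$. We shall see that the error needed to sustain it has size $\sqrt{\rho c}\,|A|/t$, where
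\begin{equation}\label{E:A}
A=\alpha+\frac32\,\frac{t\dot\rho}\rho+\frac12\,\frac{t\dot c}c+\lambda\frac{tc}\rho.
\end{equation}
This error is used most efficiently on a cone, where $c$ is constant, but the best such motion reaches the vertex in finite time. We therefore use a succession of ever flatter cones, and let the planes take turns.

\begin{lemma}\label{L:cycle}
There exist $\Lambda>1$, an increasing convex function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$, and positive $C^\infty$ functions $\rho,c$ on $(0,\infty)$, such that
\begin{equation}\label{E:scaling}
c(t)\in\partial\psi(\rho(t)),\qquad\rho(\Lambda t)=\Lambda^{-b}\rho(t),\qquad c(\Lambda t)=\Lambda^{-b-1}c(t)
\end{equation}
for all $t>0$, and
\begin{equation}\label{E:budget}
\int_1^\Lambda t^p\rho cA^2\,\frac{dt}t<\sigma^2\int_1^\Lambda t^{p+1}c^2\,\frac{dt}t.
\end{equation}
\end{lemma}

\begin{proof}
Under \eqref{E:scaling}, the functions $t^p\rho cA^2$ and $t^{p+1}c^2$ are invariant under $t\mapsto\Lambda t$. The integrals may thus be taken over any interval $[\delta,\Lambda\delta]$.

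Put $A_*=2\alpha-3p>0$ and $a=\frac23(\alpha-A_*)$, so that $p-a=A_*/3$. For $0<t\le1$, define
$$\rho_*(t)=\frac{2\lambda}3\int_t^1\Big(\frac ut\Big)^adu.$$
Then $\dot\rho_*=-a\rho_*/t-2\lambda/3$, so the pair $(\rho,c)=(\rho_*,1)$ has $A=A_*$ on $(0,1)$. By Fubini's theorem,
$$\int_0^1t^{p-1}\rho_*A_*^2\,dt=\frac{2\lambda A_*}{p+1}<\sigma^2\int_0^1t^p\,dt.$$
As $\delta\to0$, we have $\delta^p\rho_*(\delta)\to0$ by dominated convergence, while $\rho_*(\delta)/\delta$ stays away from $0$. Therefore,
$$J(\delta):=\int_0^\delta t^{p-1}\rho_*(\delta)\Big(\alpha+\frac{\lambda t}{\rho_*(\delta)}\Big)^2dt\to0.$$
For $0<\varepsilon<\rho_*(\delta)$, let $\tau_1$ be the first time after $\delta$ at which $\rho_*=\varepsilon$. It tends to $1$ as $\varepsilon\to0$. Fix $\delta$ and $\varepsilon$ such that
\begin{equation}\label{E:margin}
J(\delta)+\frac{2\lambda A_*}{p+1}<\sigma^2\int_\delta^{\tau_1}t^p\,dt.
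\end{equation}
Take $\Lambda>\delta^{-2}$ such that $\varepsilon\Lambda^b>\max_{[\delta,1]}\rho_*$. Define $\psi$ by $\psi(0)=0$ and
$$\psi'=\Lambda^{-n(b+1)}\quad\hbox{on}\quad\big(\varepsilon\Lambda^{-nb},\varepsilon\Lambda^{-(n-1)b}\big),\qquad n\in\mathbb Z.$$
We move continuously along the graph of $\partial\psi$ in four stages.
\begin{itemize}
\item[(i)] On $[\delta,\tau_1]$, take $\rho=\rho_*$ and $c=1$.
\item[(ii)] Keep $\rho=\varepsilon$, and let $c$ solve the equation $A=0$ until it reaches $\Lambda^{-b-1}$. Since $t\dot c\le-2\alpha c$, this happens at a time $\tau_2\le\Lambda^{(b+1)/(2\alpha)}$.
\item[(iii)] Keep $c=\Lambda^{-b-1}$, and let $\rho$ solve $A=0$ until it has decreased to $\Lambda^{-b}\rho_*(\delta)$. Since $t\dot\rho\le-\frac{2\alpha}3\rho$, this happens at a time $\tau_3\le\tau_2\Lambda^{3b/(2\alpha)}\le\Lambda^{1/2}<\Lambda\delta$.
\item[(iv)] Keep $\rho$ and $c$ constant on $[\tau_3,\Lambda\delta]$.
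\end{itemize}
The scaling relations in \eqref{E:scaling} extend $(\rho,c)$ continuously to $(0,\infty)$, and preserve the graph of $\partial\psi$. On the left-hand side of \eqref{E:budget}, stage (i) contributes at most $2\lambda A_*/(p+1)$, stages (ii) and (iii) contribute nothing, and stage (iv) contributes at most $J(\delta)$, by scaling. So \eqref{E:budget} follows from \eqref{E:margin}.

It remains to smooth the four junctions in each period. Compose $(\rho,c)$ with a smooth map $h$ such that $0\le h'\le2$ and $h(\Lambda t)=\Lambda h(t)$. We take $h$ equal to $\tau$ near each junction $\tau$, strictly increasing elsewhere, and equal to the identity outside small neighborhoods of the junctions. The new pair is smooth and satisfies \eqref{E:scaling}. The integrands change only on these neighborhoods, and remain uniformly bounded as the neighborhoods shrink. Hence \eqref{E:budget} persists.
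\end{proof}

We now define the trajectory. The function $D=\sigma^2t^{p+1}c^2-t^p\rho cA^2$ is continuous and periodic in $\ln t$, with positive mean. Its Riemann sums converge uniformly, so we can fix $m$ such that
$$\sum_{\ell=1}^mD(\Lambda_\ell t)\ge(\alpha+1)^2\quad\hbox{for all }t>0,\qquad\hbox{where }\Lambda_\ell=\Lambda^{\ell/m}.$$
For $1\le\ell\le m$, set
$$\rho_\ell(t)=\Lambda_\ell^b\rho(\Lambda_\ell t),\qquad c_\ell(t)=\Lambda_\ell^{b+1}c(\Lambda_\ell t),\qquad\psi_\ell(u)=\Lambda_\ell^p\psi(\Lambda_\ell^{-b}u).$$
One more plane, in which the rotation is slow, will keep the trajectory away from its own past. For a parameter $\mu\in(0,1]$, set
$$\rho_0(t)=\frac{t^{-b}}\mu,\qquad c_0(t)=\mu t^{-b-1},\qquad\psi_0(u)=\frac bp(\mu u)^{p/b}.$$
Each triple $(\rho_\ell,c_\ell,\psi_\ell)$ satisfies \eqref{E:scaling}. Let $A_\ell$ be the corresponding function \eqref{E:A}. Then $A_\ell(t)=A(\Lambda_\ell t)$ for $\ell\ge1$, whereas $t^p\rho_0c_0=1$ and $0<A_0<\alpha+1$. By the choice of $m$,
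\begin{equation}\label{E:pointwise}
\sum_{\ell=0}^m\rho_\ell c_\ell A_\ell^2\le\sigma^2t\sum_{\ell=0}^mc_\ell^2\qquad\hbox{for all }t>0.
\end{equation}
Put $\omega_\ell=\sqrt{c_\ell/\rho_\ell}$ and $\vartheta_\ell(t)=\int_1^t\omega_\ell$. On $\mathbb C^{m+1}=\R^{2m+2}$, define
$$X(t)=\big(\rho_\ell e^{i\vartheta_\ell}\big)_{\ell=0}^m,\qquad P(t)=\big(c_\ell e^{i\vartheta_\ell}\big)_{\ell=0}^m,\qquad F(\zeta_0,\dots,\zeta_m)=\sum_{\ell=0}^m\psi_\ell(|\zeta_\ell|).$$
The function $F$ is convex and coercive, and $P(t)\in\partial F(X(t))$. Moreover,
\begin{equation}\label{E:orders}
F(X(t))\ge\frac bp\,t^{-p}\qquad\hbox{and}\qquad\mu t^{-b-1}\le\|P(t)\|\le Ct^{-b-1},
\end{equation}
with $C$ independent of $\mu$.

Take $x_k=X(k)$ for $k\ge1$. This determines $y_k$ and $r_k$, and we define the errors by
$$e_k=P(k+\lambda)-r_k.$$
By \eqref{E:scaling}, the $n$-th derivatives of $\rho_\ell$, $c_\ell$, $\omega_\ell$ and $X$ are $\mathcal O(t^{-b-n})$, $\mathcal O(t^{-b-1-n})$, $\mathcal O(t^{-1/2-n})$ and $\mathcal O(t^{-b-n/2})$, respectively. Taylor's formula gives $r_k=-\ddot X(k)-\frac\alpha k\dot X(k)+\mathcal O(k^{-b-2})$. In the plane $\ell$, with all functions evaluated at $t=k$, we find
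\begin{align*}
(r_k)_\ell&=\Big[c_\ell-i\frac{\rho_\ell\omega_\ell}t\Big(\alpha+2\frac{t\dot\rho_\ell}{\rho_\ell}+\frac{t\dot\omega_\ell}{\omega_\ell}\Big)\Big]e^{i\vartheta_\ell}+\mathcal O(k^{-b-2}),\\
P(k+\lambda)_\ell&=c_\ell(1+i\lambda\omega_\ell)e^{i\vartheta_\ell}+\mathcal O(k^{-b-2}).
\end{align*}
Subtracting, $(e_k)_\ell=\frac ik\sqrt{\rho_\ell c_\ell}\,A_\ell e^{i\vartheta_\ell}+\mathcal O(k^{-b-2})$. In view of \eqref{E:pointwise} and \eqref{E:orders}, we obtain:

\begin{fact}\label{F:errors}
We have $\|r_k\|\sim\|P(k)\|$ and $\limsup k\|e_k\|^2/\|r_k\|^2\le\sigma^2$. In particular, $\|e_k\|\le\sigma_k\|r_k\|$ for all large $k$.
\end{fact}

We still need an objective function. To a coercive convex function $f:\R^d\to\R$ with $\min f=0$, we associate two coercive problems with optimal value $0$, and corresponding {\it contact points} $\bar x_k$:
\begin{itemize}
\item in the {\it proximal case}, $\Phi=0$, $s\Psi=f$, and $\bar x_k=x_{k+1}$;
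\item in the {\it smooth case}, $\Psi=0$, $s\Phi=\min_x\{f(x)+\frac q2\|x-\cdot\|^2\}$, and $\bar x_k=y_k-(r_k+e_k)/q$.
\end{itemize}
In the smooth case, $\nabla\Phi$ is $L$-Lipschitz, and $s\nabla\Phi(y)=G$ if, and only if, $G\in\partial f(y-G/q)$. In both cases, therefore, the second line of \eqref{E:algo} is equivalent to
\begin{equation}\label{E:contact}
r_k+e_k\in\partial f(\bar x_k).
\end{equation}
Note that $\bar x_k$ does not depend on $f$. We shall build $f$ from the affine minorants of $F$ given by
$$M_j(x)=F(X(j+\lambda))+\langle P(j+\lambda),x-X(j+\lambda)\rangle,\qquad j\ge1.$$
The restriction $\lambda>\frac12$, which fixes the constant in Theorem \ref{T:wellposed}(b), comes from the next result.

\begin{lemma}\label{L:active}
If $\mu$ is small enough, then, in either case, $M_k(\bar x_k)=\max_{j\ge1}M_j(\bar x_k)$ for all large $k$.
\end{lemma}

\begin{proof}
In this proof, the constants $C$ are independent of $\mu$, but the meaning of ``large $k$'' and the constants in $\mathcal O(\cdot)$ may depend on it. By Fact \ref{F:errors} and \eqref{E:orders}, $\|\bar x_k-X(k+1)\|\le Ck^{-b-1}$ for large $k$. Write
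\begin{align*}
B(t,u)&=F(X(t))-F(X(u))-\langle P(u),X(t)-X(u)\rangle\\
&=\sum_{\ell=0}^m\Big[B_\ell(t,u)+\rho_\ell(t)c_\ell(u)\big(1-\cos(\vartheta_\ell(t)-\vartheta_\ell(u))\big)\Big],
\end{align*}
where $B_\ell(t,u)=\psi_\ell(\rho_\ell(t))-\psi_\ell(\rho_\ell(u))-c_\ell(u)(\rho_\ell(t)-\rho_\ell(u))$. By convexity,
$$0\le B_\ell(t,u)\le(c_\ell(t)-c_\ell(u))(\rho_\ell(t)-\rho_\ell(u)).$$
Since $\rho_\ell\omega_\ell^2=c_\ell$, it follows that
\begin{equation}\label{E:local}
B(t,u)=\tfrac12(t-u)^2\|P(t)\|^2+\mathcal O(t^{-p-2})\qquad\hbox{if $|t-u|$ stays bounded.}
\end{equation}

Suppose that, for infinitely many $k$, there is $j\ne k$ with $M_j(\bar x_k)>M_k(\bar x_k)$. For $t=k+1$ and $u=j+\lambda$, this implies
\begin{equation}\label{E:rival}
B(t,u)\le B(t,k+\lambda)+Ct^{-b-1}\|P(u)-P(k+\lambda)\|.
\end{equation}
By \eqref{E:orders} and \eqref{E:local}, for large $k$ we then have
\begin{equation}\label{E:rough}
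B(t,u)\le Ct^{-p-1}\big(1+(t/u)^{b+1}\big).
\end{equation}
Now, $B_0(t,u)=t^{-p}\,\Gamma(t/u)$, where
$$\Gamma(\xi)=\frac bp+\frac{b+1}p\,\xi^p-\xi^{b+1}.$$
This function does not depend on $\mu$. It is positive on $[0,\infty)\setminus\{1\}$, it satisfies $\Gamma(1)=\Gamma'(1)=0<\Gamma''(1)$, and $\Gamma(\xi)/\xi^{b+1}\to\infty$ as $\xi\to\infty$. Thus \eqref{E:rough} forces first $t/u\to1$, and then $|t-u|\le C_1\sqrt t$ for large $k$, with $C_1$ independent of $\mu$.

Choose $\mu\le1/C_1$. The angle $\vartheta_0(t)-\vartheta_0(u)=2\mu(\sqrt t-\sqrt u)$ then lies in $[-\pi,\pi]$, where $1-\cos\vartheta\ge2\vartheta^2/\pi^2$. Keeping only the cosine term with $\ell=0$ in \eqref{E:rough}, we see that $|t-u|$ is bounded. Hence, the last term in \eqref{E:rival} is $\mathcal O(t^{-p-3/2})$. Dividing \eqref{E:rival} by $\frac12\|P(t)\|^2$ and using \eqref{E:local}, we obtain
$$(t-u)^2\le(1-\lambda)^2+o(1).$$
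This is impossible, because $j\ne k$ implies $|t-u|\ge\lambda>1-\lambda$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T:wellposed}(b).} Fix one of the two cases, take $\mu$ as in Lemma \ref{L:active}, and set
$$f_1=\max\Big\{\tfrac12F,\ \sup_{j\ge1}M_j\Big\}.$$
Since $\frac12F\le f_1\le F$, this convex function is finite and coercive, with minimum $f_1(0)=0$. Let $t=k+1$ be large. The slopes of $\psi_\ell$ on $[0,\Lambda^b\rho_\ell(t)]$ are at most $c_\ell(t/\Lambda)=\mathcal O(t^{-b-1})$, and $\|\bar x_k-X(t)\|=\mathcal O(t^{-b-1})$. Together with \eqref{E:local}, this shows that
\begin{equation}\label{E:values}
F(\bar x_k),\quad M_k(\bar x_k)\quad\hbox{and}\quad M_k(X(t))\quad\hbox{all equal}\quad F(X(t))+\mathcal O(t^{-p-1}).
\end{equation}
By \eqref{E:orders} and Lemma \ref{L:active}, $f_1(\bar x_k)=M_k(\bar x_k)$ for large $k$, and so $P(k+\lambda)\in\partial f_1(\bar x_k)$. With Fact \ref{F:errors}, we find $k_0\ge2$ such that \eqref{E:contact} holds for $f_1$, and $\|e_k\|\le\sigma_k\|r_k\|$, whenever $k\ge k_0$.

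We next make the steps $k<k_0$ exact by adding one coordinate. Run the exact method, in the same case, with $\chi(\xi)=\frac\nu2\xi_+^2$ in the role of $f$, starting from $\xi_0=\xi_1=1$. Call the iterates $\xi_k$ and the contact points $\bar\xi_k$. The forces $\chi'(\bar\xi_k)$ are nonnegative, and the first one is positive. Hence the velocities are negative, and the extrapolated points decrease strictly. These points equal $\bar\xi_k+\chi'(\bar\xi_k)$ or $\bar\xi_k+\chi'(\bar\xi_k)/q$, according to the case, so $(\bar\xi_k)$ decreases strictly as well. Choose $\nu>0$ so small that $\bar\xi_{k_0}>0$. By Facts \ref{F:average} and \ref{F:energy}, there is $R>0$ such that $\bar\xi_k>-R$ for all $k$. We add $(-R-\xi)_+^2$ to $\chi$, which makes it coercive and leaves the iterates unchanged.

For $K>0$, put $f_2(x,\xi)=f_1(x)+K^2\chi(\xi/K)$ on $\R^{2m+3}$. From now on, $x_k$ denotes $(X(k),K\xi_k)$. The error is $0$ for $k<k_0$, and is the previous error, with last coordinate $0$, for $k\ge k_0$. The norm of $r_k$ has not decreased, so \eqref{E:relative} holds for all $k$. Also, \eqref{E:contact} holds for $f_2$ when $k\ge k_0$. For $k<k_0$, consider the affine function
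$$N_k=f_2(\bar x_k)+\langle r_k,\cdot-\bar x_k\rangle.$$
The first $2m+2$ coordinates of the vectors $\bar x_i$ and $r_i$ are bounded and independent of $K$. Hence there is $C$, independent of $i$ and $K$, such that
$$f_2(\bar x_i)-N_k(\bar x_i)\ge\frac{\nu K^2}2\big((\bar\xi_i)_+-\bar\xi_k\big)^2-C,\qquad f_2(0)-N_k(0)\ge\frac{\nu K^2}2\,\bar\xi_k^{\,2}-C.$$
For $K$ large, these quantities are positive for all $k<k_0$ and all $i\ne k$. The function
$$f=\max\{f_2,N_1,\dots,N_{k_0-1}\}$$
then agrees with $f_2$ at the origin and at every contact point. It is convex and coercive, has minimum $0$, and satisfies \eqref{E:contact} for all $k\ge1$. In other words, $(x_k)$ is generated by \eqref{E:algo}.

Finally, $f(x,\xi)\ge M_k(x)$ for all $(x,\xi)$. In both cases, this gives
$$\theta_{k+1}\ge M_k(X(k+1))-\frac1{2q}\|P(k+\lambda)\|^2,$$
so $\liminf k^p\theta_k\ge b/p$, by \eqref{E:orders} and \eqref{E:values}. Moreover, the component of $x_{k+1}-x_k$ in the plane $\ell=0$ has norm asymptotic to $\rho_0(k)\omega_0(k)=k^{-p/2}$.\hfill$\blacksquare$

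\begin{remark}\label{R:Polyak}
When $\Psi=0$, we have $r_k=s(\nabla\Phi(y_k)-g_k)$. For $\sigma_k<1$, each of the conditions \eqref{E:relative} and
$$\|g_k\|\le\sigma_k\|\nabla\Phi(y_k)\|$$
implies the other with $\sigma_k/(1-\sigma_k)$ in place of $\sigma_k$. The example for Theorem \ref{T:Hilbert} satisfies both. Consequently, both theorems hold for Nesterov's gradient method under the latter condition, with a larger constant $C$ in the upper bound of Theorem \ref{T:Hilbert}(c).
\end{remark}

\begin{remark}
Our lower bounds concern algorithm \eqref{E:algo} with worst-case errors, and do not apply to modified methods. Theorem \ref{T:wellposed} also leaves three points open. It does not cover the borderline $k\sigma_k^2\to2\alpha-3p$. For well-posed problems in which both $\Phi$ and $\Psi$ are present, it only places the critical constant between $(1-sL)(2\alpha-3p)$ and $2\alpha-3p$. Lastly, the dimension in part (b) depends on $\alpha$, $p$ and the distance to the threshold. We do not know the critical constant in a prescribed dimension.
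\end{remark}

\end{document}
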